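\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage[T1]{fontenc}

\DeclareMathOperator{\mex}{mex}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator*{\avg}{avg}

\newcommand{\imark}{i\textsc{-Mark}}
\newcommand{\G}{{\mathcal G}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{For every subtraction set, almost every $\imark$ game converges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In Sopena's impartial game $\imark(S,D)$, a move either subtracts an element of the finite set $S$ from a heap, or divides the heap exactly by an element of the finite set $D$. Nivasch and Rubinstein (2025) showed that the Sprague--Grundy function of such a game is computable in polynomial time if the game has a property called \emph{convergence}. They proved convergence for $S=\{1\}$, $|D|=2$, found games in which it fails, and asked for wider classes of convergent games.

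We prove that convergence is the typical behavior for every fixed $S$. There is an $\varepsilon=\varepsilon(S)>0$ such that, for large $N$, the game $\imark(S,D)$ converges for all but a fraction $\exp(-N^\varepsilon)$ of the sets $D\subseteq\{2,\ldots,N\}$. It also converges for every $D$ that contains $\{2,\ldots,H\}$, where $H$ depends only on $\max S$. Moreover, every $\imark$ game can be made convergent by adding arbitrarily large divisors whose number is bounded in terms of $\max S$. In contrast, no game $\imark(\{1,\ldots,s\},\{d_1,d_2\})$ with $s\ge12$ converges.
\end{abstract}

\section{Introduction}

Let $S$ be a nonempty finite set of positive integers, and let $D$ be a finite set of integers larger than $1$. The game $\imark(S,D)$, due to Sopena \cite{Sopena}, is played on the nonnegative integers by two players who move alternately. The \emph{subtraction followers} of a position $n$ are the nonnegative numbers $n-a$ with $a\in S$. If $n>0$, its \emph{division followers} are the integers $n/d$ with $d\in D$. A move replaces the current position by one of its followers, and a player who cannot move loses.

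For example, in $\imark(\{1,3\},\{2,3\})$ position $12$ has the subtraction followers $11,9$ and the division followers $6,4$, whereas position $13$ has no division followers.

Throughout the paper $[a,b]$ denotes an interval of integers when it is used as a set of positions or moves, $\avg$ denotes the average over a finite list, and logarithms are natural.

\subsection{The Sprague--Grundy function}

Write $\mex A$ for the least nonnegative integer that is not in $A$. The \emph{Grundy value} of a position $n$ is
\begin{equation*}
\G(n)=\mex\{\G(m): m\text{ is a follower of }n\}.
\end{equation*}
The positions of value $0$, called \emph{$P$-positions}, are exactly those in which the player to move loses. Grundy values also determine how to play on several heaps at once \cite{Grundy,Sprague}.

Evaluating this recursion directly takes time exponential in the number of digits of $n$. A game is considered \emph{solved} when $\G(n)$ can be computed in time polynomial in $\log n$. Here the game is fixed, so the polynomial may depend on $S$ and $D$.

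\subsection{\boldmath Previous work on $\imark$}

Sopena \cite{Sopena} and Friman and Nivasch \cite{FN} solved several families of games with a single divisor, by describing their Grundy sequences explicitly. With two divisors, even the sequence of $\imark(\{1\},\{2,3\})$ shows no evident pattern \cite{FN}.

Nivasch and Rubinstein \cite{NR} avoided the need for a pattern, by an approach related to earlier work on Wythoff's game \cite{Nivasch}. They start the recursion in the middle of the sequence from guessed values, while supplying the true values of the division followers. If all guesses lead to the correct sequence within a bounded number of steps, the game is said to \emph{converge}, and a dynamic program solves it. They proved that all games $\imark(\{1\},\{d_1,d_2\})$ converge and that $\imark(\{1,3\},\{2,3\})$ does not. For other subtraction sets their experiments gave mixed results, and they asked for a wider class of convergent games. We know of no earlier proof of convergence for a game with $S\neq\{1\}$.

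In related settings, simple rules can be computationally hard. This is known for subtraction games on several heaps \cite{GV,LW}, and for general finite-valued recurrences in one variable whose offsets are part of the input \cite{PV}.

\subsection{Our results}

We show that, for every fixed subtraction set, the technique of \cite{NR} works for almost every choice of divisors. Let $S\subseteq[1,s]$.
\begin{itemize}
\item For large $N$, the game $\imark(S,D)$ converges for all but a fraction $\exp(-N^{\varepsilon})$ of the sets $D\subseteq[2,N]$, where $\varepsilon>0$ depends only on $s$ (Theorem \ref{thm_almost}).
\item The game converges whenever $D\supseteq[2,H]$, where $H$ is doubly exponential in a polynomial of $s$ (Theorem \ref{thm_interval}).
\item There are sets $E$, of size bounded in terms of $s$ and with arbitrarily large elements, such that the game converges for \emph{every} $D\supseteq E$ (Theorem \ref{thm_forcing}).
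\end{itemize}
All these games are therefore solved. By the last result, any $\imark$ game can be turned into a solved one by adding a bounded number of division moves, without changing the game below a prescribed position.

The number of divisors needed does grow with $s$. In Theorem \ref{thm_no} we show that $\imark([1,s],D)$ does not converge if $|D|<s$ and the elements of $D$ have a small enough sum of reciprocals. In particular, the theorem of \cite{NR} on two divisors fails for every pair of divisors when $\{1\}$ is replaced by $[1,s]$ with $s\ge 12$.

Our proofs do not follow the guesses step by step. We show instead that there are frequent runs of positions whose division followers already take all the small Grundy values. Such a run erases the effect of the guess. The runs exist because positions related by a division move have different values. This is the same mechanism that makes primitive sets of integers sparse, as shown by Behrend \cite{Behrend} and Erd\H os \cite{Erdos}.

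\section{Convergence and saturated positions}\label{sec_conv}

We first recall the definitions of \cite{NR}. A \emph{seed} $\sigma$ at a starting position $n$ assigns to each of the positions $n,\ldots,n+\max S-1$ an integer between $0$ and the number of followers of that position. The \emph{guess sequence} $\G_\sigma$ takes the assigned values on these positions, and continues by
\begin{equation*}
\G_\sigma(m)=\mex\bigl(\{\G_\sigma(m-a):a\in S\}\cup\{\G(m/d):d\in D,\ d\mid m\}\bigr)\qquad(m\ge n+\max S).
\end{equation*}
One of the seeds gives the true sequence $\G$. The game \emph{converges in $c$ steps} if, for every $n$ and every seed $\sigma$ at $n$, we have $\G_\sigma(m)=\G(m)$ for all $m\ge n+c$. It \emph{converges} if this holds for some $c$.

\begin{theorem}[Nivasch and Rubinstein {\cite[Section 2.1]{NR}}]\label{thm_alg}
If $\imark(S,D)$ converges, then $\G(n)$ can be computed with $O(\log^{|D|}n)$ arithmetic operations, where the implied constant depends on $S$ and $D$.
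\end{theorem}

\begin{definition}
A finite set $E$ of integers larger than $1$ is \emph{$s$-forcing} if $\imark(S,D)$ converges for every nonempty $S\subseteq[1,s]$ and every finite $D\supseteq E$.
\end{definition}

From here until the end of Section \ref{sec_almost} we fix $s\ge1$ and consider games with $S\subseteq[1,s]$ and $D\ne\emptyset$. We put
\begin{equation*}
K=2s,\qquad \eta=\frac1{K(s+1)},\qquad L=\lcm D.
\end{equation*}
A Grundy value is \emph{small} if it is less than $K$.

\begin{definition}
For a position $x\ge1$, let $V(x)$ be the set of small values taken by the division followers of $x$. The \emph{deficiency} of $x$ is
\begin{equation*}
f(x)=1-|V(x)|/K.
\end{equation*}
The position $x$ is \emph{saturated} if $f(x)=0$.
\end{definition}

Thus $0\le f(x)\le 1$, and $f(x)\ge 1/K$ unless $x$ is saturated. The next lemma reduces convergence to an upper bound on the average deficiency. The last step of its proof uses an analogue of the bottlenecks of \cite{NR}.

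\begin{lemma}\label{lem_reset}
Suppose that every interval of $c$ positive integers contains a subinterval whose length is a positive multiple of $s$, and on which the average of $f$ is at most $\eta$. Then the game converges in $c+L$ steps.
\end{lemma}

\begin{proof}
Let $\sigma$ be a seed at $n$. Take a subinterval of $[n+s,n+s+c-1]$ as in the hypothesis, say of length $\ell$. It has at most $K\eta\ell=\ell/(s+1)$ unsaturated positions. Splitting it into $\ell/s$ blocks of length $s$, we find a block $[a+1,a+s]$ that consists of saturated positions. These positions lie beyond the seed, and guess sequences use the true values of division followers. Hence both $\G_\sigma$ and $\G$ are at least $K$ on the block.

For any set $A$, the number $\min\{\mex A,K\}$ depends only on the small elements of $A$. By induction it follows that
\begin{equation}\label{eq_trunc}
\min\{\G_\sigma(m),K\}=\min\{\G(m),K\}\qquad\text{for all }m>a.
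\end{equation}

Let $b$ be the least multiple of $L$ with $b\ge a$, and let $1\le i\le s$. An element of $D$ that divides $b+i$ must divide $i$. So $b+i$ has at most $s-1$ division followers, and at most $2s-1$ followers altogether. Therefore $\G(b+i)<K$, and (\ref{eq_trunc}) gives $\G_\sigma(b+i)=\G(b+i)$. The two sequences agree on $s$ consecutive positions, so they agree from $b+1$ on. Finally, $b+1\le a+L\le n+c+L$.
\end{proof}

Next we show that multiplication reduces the average deficiency, as long as $D$ contains the right products.

\begin{definition}
An integer $q\ge 2$ \emph{lifts} a position $x\ge1$ if $qd\in D$ for every $d\in D\cup\{1\}$ that divides $x$.
\end{definition}

\begin{lemma}\label{lem_contract}
Let $I$ be a finite interval of positive integers, and suppose $q$ lifts every $x\in I$. Then
\begin{equation*}
\sum_{x\in I}f(qx)\le(1-\eta)\sum_{x\in I}f(x)+\eta s.
\end{equation*}
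\end{lemma}

\begin{proof}
Let $x\in I$. Both $x$ and all the division followers of $x$ are division followers of $qx$. Hence $V(qx)$ contains $V(x)$, and it also contains $\G(x)$ if this value is small. By the mex rule, $\G(x)\notin V(x)$. So, if $k$ is the number of positions in $I$ that have a small value, then
\begin{equation}\label{eq_gain}
\sum_{x\in I}f(qx)\le\sum_{x\in I}f(x)-\frac kK.
\end{equation}

Now suppose $f(x)>0$, and let $g$ be a small value missing from $V(x)$. Either $\G(x)\le g$, or some subtraction follower of $x$ has value $g$. In both cases $[x-s,x]$ contains a position with a small value. That position belongs to $I$ unless $x$ is among the first $s$ elements of $I$. Therefore $\sum_{x\in I}f(x)\le s+(s+1)k$. This gives $k/K\ge\eta\bigl(\sum_{x\in I}f(x)-s\bigr)$, which we substitute into (\ref{eq_gain}).
\end{proof}

The plan in the next two sections is the same. We express an average of $f$ over intervals, up to a small error, as an average of $f$ over dilated intervals $qI$. Lemma \ref{lem_contract} replaces $qI$ by $I$ and gains a factor of $1-\eta$. Then we repeat the argument on the intervals $I$.

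\section{\boldmath Convergence when $D$ contains all small divisors}\label{sec_interval}

We begin with a case in which the dilated intervals are easy to find.

\begin{theorem}\label{thm_interval}
For every $s\ge1$ there is an integer $H$, with $\log\log H=O(s^2\log(s+1))$, such that $[2,H]$ is $s$-forcing.
\end{theorem}

The proof uses the von Mangoldt function $\Lambda$, in the way that is customary for estimating mean values of multiplicative functions. We need the identity $\sum_{q\mid i}\Lambda(q)=\log i$, Chebyshev's bound $\sum_{q\le X}\Lambda(q)\le 2X$, and Mertens' estimate $\sum_{q\le X}\Lambda(q)/q=\log X+O(1)$ (see \cite[Chapter 2]{MV}). By partial summation, the last estimate gives an absolute constant $c_1>0$ such that
\begin{equation}\label{eq_mertens}
\sum_{q\le X}\frac{\Lambda(q)}q\,h(q)\le\int_1^X h(y)\,\frac{dy}y+c_1
\end{equation}
for every monotone function $h$ with $0\le h\le 1$.

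\begin{proof}[Proof of Theorem \ref{thm_interval}]
Put $\gamma=\eta/2$ and $Y_0=((c_1+3)/\gamma)^2$. Let $H$ be the least multiple of $s$ with $\log H\ge Y_0\,\eta^{-1/\gamma}$. This $H$ has the stated size.

Let $D\supseteq[2,H]$, and let $n$ be a positive multiple of $L^2$. For each $e\in[1,H]$ the number $n/e$ is a multiple of $L$. Define
\begin{equation*}
T(e)=\sum_{1\le i\le H/e}f(n/e+i).
\end{equation*}
We claim that
\begin{equation}\label{eq_claim}
T(e)\le X\,(Y_0/Y)^\gamma,\qquad\text{where }X=H/e\text{ and }Y=1+\log X.
\end{equation}
The proof is by downward induction on $e$. If $Y\le Y_0$ the claim follows from $T(e)\le X$. So assume $Y>Y_0$.

Let $2\le q\le X$ and $1\le j\le X/q$. If $d\in D\cup\{1\}$ divides $n/(eq)+j$, then $d$ divides $j$, so $qd\in[2,H]$. Hence $q$ lifts $n/(eq)+j$. By Lemma \ref{lem_contract},
\begin{align*}
\sum_{i\le X}f(n/e+i)\log i&=\sum_{2\le q\le X}\Lambda(q)\sum_{j\le X/q}f\Bigl(q\Bigl(\frac n{eq}+j\Bigr)\Bigr)\\
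&\le\sum_{2\le q\le X}\Lambda(q)\bigl((1-\eta)T(eq)+\eta s\bigr).
\end{align*}
We have $\sum_{i\le X}(Y-\log i)\le 2X$ and $\eta s\le1/4$. Therefore
\begin{equation*}
Y\,T(e)\le(1-\eta)\sum_{2\le q\le X}\Lambda(q)T(eq)+3X.
\end{equation*}
Bound $T(eq)$ by the induction hypothesis, and apply (\ref{eq_mertens}) to $h(y)=(1+\log(X/y))^{-\gamma}$. The integral is at most $Y^{1-\gamma}/(1-\gamma)$. Since $1-\eta\le(1-\gamma)^2$ and $Y_0\ge1$, we get
\begin{equation*}
Y\,T(e)\le XY_0^\gamma\bigl((1-\gamma)Y^{1-\gamma}+c_1+3\bigr).
\end{equation*}
Finally, $c_1+3\le\gamma\sqrt Y\le\gamma Y^{1-\gamma}$, and (\ref{eq_claim}) follows.

Taking $e=1$, we see that the average of $f$ on $[n+1,n+H]$ is at most $(Y_0/\log H)^\gamma\le\eta$. This holds for every positive multiple $n$ of $L^2$, so Lemma \ref{lem_reset} applies with $c=L^2+H$.
\end{proof}

\section{\boldmath Convergence for almost all $D$}\label{sec_almost}

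A random set $D$ is very unlikely to contain $[2,H]$. To deal with random sets we construct many disjoint forcing sets of bounded size.

\begin{theorem}\label{thm_forcing}
For every $s\ge1$ there are constants $B$ and $C$ with the following property. For every sufficiently large $z$ there exist at least $z^{1/3}$ pairwise disjoint $s$-forcing sets, each consisting of at most $B$ integers $d$ with $z<d\le z^C$.
\end{theorem}

Our main result is a direct consequence.

\begin{theorem}\label{thm_almost}
For every $s\ge1$ there is an $\varepsilon>0$ such that the following holds for all sufficiently large $N$. Let $D$ contain each element of $[2,N]$ independently with probability $\rho\ge N^{-\varepsilon}$. Then, with probability at least $1-\exp(-N^\varepsilon)$, all the games $\imark(S,D)$ with $\emptyset\ne S\subseteq[1,s]$ converge, and hence have polynomial-time algorithms for their Grundy functions.
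\end{theorem}

Taking $\rho=1/2$ gives the counting statement in the introduction.

\begin{proof}
Apply Theorem \ref{thm_forcing} with $z=N^{1/C}$, and put $\varepsilon=1/(3C(B+1))$. Each of the forcing sets is contained in $D$ with probability at least $\rho^B$, and these events are independent. So the probability that $D$ contains none of them is at most $\exp(-\rho^BN^{1/(3C)})\le\exp(-N^\varepsilon)$. The algorithms come from Theorem \ref{thm_alg}.
\end{proof}

We turn to Theorem \ref{thm_forcing}. The argument of Section \ref{sec_interval} relied on the fact that most integers in an interval have many small divisors. With a bounded number of large divisors this is false, since most integers are divisible by none of them. We will instead average over a sparse family of intervals, arranged so that it is covered almost evenly by dilated intervals.

\subsection{Covering intervals by dilated intervals}

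We use the following standard consequence of the fundamental lemma of Brun's sieve \cite[Theorem 2.5]{HR}.

\begin{lemma}\label{lem_sieve}
For every $k\ge1$ there are constants $\kappa\ge2$ and $\delta>0$ such that the following holds for all sufficiently large $z$. If at most $\min\{k,p-1\}$ residue classes are forbidden modulo each prime $p\le z$, then at least $\delta z^\kappa/(\log z)^k$ positive integers $u\le z^\kappa$ lie in none of the forbidden classes.
\end{lemma}

A \emph{form} is a function $\varphi(t)=\alpha+\beta t$ with positive integer coefficients; we call $\beta$ its \emph{slope}. A \emph{family} is a finite list of forms. Given an integer $\ell\ge2$ and a function $f$ on the positive integers, we write
\begin{equation*}
A_f(\Phi,t)=\avg_{\varphi\in\Phi}\ \avg_{0\le i<\ell}f(\varphi(t)+i)
\end{equation*}
for the average of $f$ on the intervals of length $\ell$ that the family $\Phi$ determines at $t$.

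\begin{lemma}\label{lem_cover}
Fix integers $\ell\ge2$ and $M,m,a\ge1$, and put $r=mM$. There is an integer $a'$ such that the following holds for all sufficiently large $z$. Let $\Phi$ be a family of $m$ forms with slopes at most $z^a$, and let $Z$ be a set of at most $\sqrt z$ primes. Then there exist a family $\Psi$ of $r\ell^{r-1}$ forms, integers $q_\psi\ge2$ $(\psi\in\Psi)$ with product $R$, and a list $U$ of $\ell^r$ nonnegative integers, with these properties:
\begin{enumerate}
\item[(a)] The number $R$ and the slopes in $\Psi$ are at most $z^{a'}$. Every prime factor of $R$ is larger than $z$ and lies outside $Z$.
\item[(b)] For every $\psi\in\Psi$ and $0\le i<\ell$ there are $\varphi\in\Phi$ and $\tau\in U$ such that
\begin{equation*}
q_\psi\,(\psi(t)+i)=\varphi(\tau+Rt)+i\qquad\text{for all }t.
\end{equation*}
\item[(c)] For every function $f$ with $0\le f\le1$ and every integer $t\ge0$,
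\begin{equation*}
\avg_{\tau\in U}A_f(\Phi,\tau+Rt)\le\avg_{\psi\in\Psi}\ \avg_{0\le i<\ell}f\bigl(q_\psi(\psi(t)+i)\bigr)+\sqrt{\ell/M}.
\end{equation*}
\end{enumerate}
\end{lemma}

The idea is to index translates of the intervals by the points of a cube. As we move along a line of the cube, we also advance one step inside the interval. The resulting positions form an arithmetic progression, and we arrange that different lines give coprime steps. The Chinese remainder theorem then turns all these progressions into dilated intervals at once. The estimate in (c) plays the role that the Tur\'an--Kubilius inequality has for ordinary prime divisors (see \cite[Chapter 4]{Elliott}).

\begin{proof}
In this proof, implied constants depend only on $\ell,M,m,a$.

Let $Q=[0,\ell-1]^r$. Assign $M$ of the $r$ coordinates to each of the $m$ forms in $\Phi$. Denote by $\varphi_k$ the form that has coordinate $k$, and by $\beta_k$ its slope. Put $b=\ell\max_k\beta_k$. For $1\le k\le k'\le r$ choose distinct numbers $\gamma_{kk'}=\gamma_{k'k}$ among $1,b,\ldots,b^{r^2-1}$, and define
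\begin{equation*}
F(x)=\sum_k\gamma_{kk}x_k+\sum_{k<k'}\gamma_{kk'}x_kx_{k'}\qquad(x\in Q).
\end{equation*}

A \emph{line} is a pair $(k,x)$ with $x\in Q$ and $x_k=0$. Its points are $x+ie_k$ for $0\le i<\ell$, where $e_k$ is the $k$th unit vector. There are $m'=r\ell^{r-1}$ lines. The function $F$ is affine on each line:
\begin{equation}\label{eq_affine}
\beta_k\bigl(F(x+ie_k)-F(x)\bigr)=i\lambda_{k,x},\qquad\text{where }\lambda_{k,x}=\beta_k\gamma_{kk}+\sum_{k'\ne k}\beta_kx_{k'}\gamma_{kk'}.
\end{equation}
The coefficients $\beta_k$ and $\beta_kx_{k'}$ are smaller than $b$, so they are digits of $\lambda_{k,x}$ in base $b$. Among the places $\gamma_{11},\ldots,\gamma_{rr}$, only $\gamma_{kk}$ has a nonzero digit. This identifies $k$, and then the other digits identify $x$. Hence the $m'$ positive integers $\lambda_{k,x}$ are distinct. They are smaller than $b^{r^2}\le z^{O(1)}$.

We now choose a positive integer $u$ and put
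\begin{equation*}
q_{k,x}=1+u\lambda_{k,x}.
\end{equation*}
For a prime $p$, the values of $u$ for which $p$ divides some $q_{k,x}$ form at most $m'$ residue classes modulo $p$, and the class $0$ is not among them. By Lemma \ref{lem_sieve}, there are at least $\delta z^\kappa/(\log z)^{m'}$ values $u\le z^\kappa$ for which no $q_{k,x}$ has a prime factor $p\le z$.

Call a prime $p>z$ \emph{bad} if it belongs to $Z$ or divides the difference of two distinct numbers $\lambda_{k,x}$. There are at most $\sqrt z+O(1)$ bad primes. Each of them divides some $q_{k,x}$ for at most $m'(z^{\kappa-1}+1)$ values $u\le z^\kappa$. Together they exclude $O(z^{\kappa-1/2})$ values. So for large $z$ we can fix $u\le z^\kappa$ such that all prime factors of the numbers $q_{k,x}$ are larger than $z$ and are not bad. A common factor of $1+u\lambda$ and $1+u\lambda'$ divides $\lambda-\lambda'$. Therefore the numbers $q_{k,x}$ are pairwise coprime. Let $R$ be their product.

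Since $q_{k,x}\equiv1\pmod{\beta_k}$, the slope $\beta_k$ is invertible modulo $q_{k,x}$. By the Chinese remainder theorem there is an integer $\tau_0\ge0$ such that
\begin{equation*}
q_{k,x}\mid\varphi_k(\tau_0+uF(x))\qquad\text{for every line }(k,x).
\end{equation*}
Let $U$ be the list of the numbers $\tau_y=\tau_0+uF(y)$, $y\in Q$. Let $\Psi$ consist of the forms
\begin{equation*}
\psi_{k,x}(t)=\varphi_k(\tau_x+Rt)/q_{k,x},
\end{equation*}
one for each line, with $q_\psi=q_{k,x}$ for $\psi=\psi_{k,x}$. Their coefficients are positive integers, and their slopes are at most $z^aR$. Since $R\le z^{O(1)}$, property (a) holds.

If $y=x+ie_k$ is a point of the line $(k,x)$, then (\ref{eq_affine}) gives
\begin{equation}\label{eq_identity}
\varphi_k(\tau_y+Rt)+i=\varphi_k(\tau_x+Rt)+iu\lambda_{k,x}+i=q_{k,x}\,(\psi_{k,x}(t)+i).
\end{equation}
This proves (b).

For (c), note that choosing a line $(k,x)$ and an index $i$ is the same as choosing a coordinate $k$ and a point $y\in Q$, with $i=y_k$. Let $\pi_{\varphi,y}(i)$ be the fraction of the $M$ coordinates assigned to $\varphi$ at which $y$ equals $i$. By (\ref{eq_identity}), the average on the right-hand side of (c) equals
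\begin{equation*}
\avg_{y\in Q}\ \avg_{\varphi\in\Phi}\ \sum_{i=0}^{\ell-1}\pi_{\varphi,y}(i)\,f\bigl(\varphi(\tau_y+Rt)+i\bigr).
\end{equation*}
The left-hand side of (c) is the same expression with $1/\ell$ in place of $\pi_{\varphi,y}(i)$. So the two differ by at most
\begin{equation*}
\avg_{\varphi\in\Phi}\ \sum_{i=0}^{\ell-1}\ \avg_{y\in Q}\bigl|\pi_{\varphi,y}(i)-1/\ell\bigr|.
\end{equation*}
For uniformly random $y\in Q$, the variable $\pi_{\varphi,y}(i)$ has mean $1/\ell$ and variance at most $1/(\ell M)$. Hence the last expression is at most $\ell/\sqrt{\ell M}=\sqrt{\ell/M}$.
\end{proof}

\subsection{Construction of the forcing sets}

\begin{proof}[Proof of Theorem \ref{thm_forcing}]
Choose integers $\ell,M,J$, depending only on $s$, such that
\begin{equation*}
\ell=3s/\eta,\qquad M=9\ell/\eta^4,\qquad(1-\eta)^J\le\eta/3.
\end{equation*}
Note that $\ell$ is a multiple of $s$. Let $z$ be sufficiently large in terms of $s$, and let $Z$ be any set of at most $\sqrt z$ primes.

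Let $\Phi_0$ consist of the single form $t+1$. For $j=1,\ldots,J$, apply Lemma \ref{lem_cover} to $\Phi_{j-1}$ and $Z$. We obtain a family $\Phi_j$, multipliers $q_\psi$ $(\psi\in\Phi_j)$ with product $R_j$, and a list $U_j$. The sizes of these families and lists depend only on $s$, and so do the successive exponents $a'$. Put
\begin{equation*}
R=R_1\cdots R_J,\qquad w=\ell\,|U_1|\cdots|U_J|,\qquad W=w!,
\end{equation*}
and define
\begin{equation*}
E=\{d: d\mid WR,\ \gcd(d,R)>1\}.
\end{equation*}
The number $W$ depends only on $s$, and we may assume $z\ge W$. By (a), there is a constant $C=C(s)$ with $WR\le z^C$, and all prime factors of $R$ exceed $z$. So $R$ has at most $C$ prime factors, counted with multiplicity. It follows that $E$ has at most $B=2^CW$ elements, and that each of them satisfies $z<d\le z^C$.

We show that $E$ is $s$-forcing. Fix a game with $S\subseteq[1,s]$ and $D\supseteq E$, and let $f$ be its deficiency function. Note that $WR\in E$, so $WR$ divides $L$.

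Given an integer $t\ge0$, define lists $T_J,\ldots,T_0$ by
\begin{equation*}
T_J=(t),\qquad T_{j-1}=(\tau+R_jt':\ \tau\in U_j,\ t'\in T_j).
\end{equation*}
The \emph{positions of level $j$} are the numbers $\psi(t')+i$ with $\psi\in\Phi_j$, $t'\in T_j$ and $0\le i<\ell$. By (b), multiplying such a position by $q_\psi$ gives a position of level $j-1$, for $j\ge 1$. Hence every position of every level divides a position of level $0$. The positions of level $0$ can be written as
\begin{equation*}
n_1+Rt,\ \ldots,\ n_w+Rt,
\end{equation*}
where the positive integers $n_k$ do not depend on $t$.

We choose $t$ so that the elements of $D\setminus E$ do not interfere. Write $\ord_p$ for the exponent of the prime $p$. Call $t$ \emph{good} if
\begin{equation}\label{eq_good}
\ord_p(n_k+Rt)\le\ord_p(WR)\qquad\text{for all }1\le k\le w\text{ and all primes }p\mid L.
\end{equation}
For given $p$ and $k$, the values of $t$ that violate (\ref{eq_good}) form at most one residue class modulo $p^{\ord_p(W)+1}$. This modulus does not divide $w!$, so it is larger than $w$. Hence for each $p$ some residue class satisfies (\ref{eq_good}) for all $k$. By the Chinese remainder theorem, the good values of $t$ include an infinite arithmetic progression.

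Fix a good $t$. Let $x=\psi(t')+i$ be a position of level $j\ge1$. We claim that $q_\psi$ lifts $x$. Indeed, let $d\in D\cup\{1\}$ divide $x$. Then $q_\psi d$ divides a position of level $0$, and all its prime factors divide $L$. So $q_\psi d$ divides $WR$, by (\ref{eq_good}). It also has the factor $q_\psi$ in common with $R$. Therefore $q_\psi d\in E\subseteq D$, as claimed.

Let
\begin{equation*}
\mu_j=\avg_{t'\in T_j}A_f(\Phi_j,t')
\end{equation*}
be the average deficiency at level $j$. Apply (c) at each $t'\in T_j$, and then apply Lemma \ref{lem_contract} to each interval $[\psi(t'),\psi(t')+\ell-1]$ with $q=q_\psi$. This gives
\begin{equation*}
\mu_{j-1}\le(1-\eta)\mu_j+\frac{\eta s}\ell+\sqrt{\frac\ell M}=(1-\eta)\mu_j+\frac{2\eta^2}3\qquad(1\le j\le J).
\end{equation*}
Since $\mu_J\le1$, we conclude that $\mu_0\le(1-\eta)^J+2\eta/3\le\eta$. So for some $t'\in T_0$, the average of $f$ on $[t'+1,t'+\ell]$ is at most $\eta$.

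This interval is contained in $[Rt+1,Rt+\max_kn_k]$. We obtain such an interval for every $t$ in an infinite arithmetic progression. Hence the hypothesis of Lemma \ref{lem_reset} holds for some $c$, and the game converges. Thus $E$ is $s$-forcing.

Finally, perform the construction $\lceil z^{1/3}\rceil$ times. Each time, let $Z$ be the set of prime factors of the previously obtained numbers $R$. Then $|Z|\le Cz^{1/3}\le\sqrt z$, as required. The resulting numbers $R$ are pairwise coprime, and they are coprime to $W$. So the resulting sets $E$ are pairwise disjoint.
\end{proof}

\section{\boldmath $\imark$ games with no convergence}

In the preceding theorems the subtraction set is fixed first, and the number of divisors is allowed to depend on it. We now show that this dependence cannot be avoided, even for the simplest subtraction sets.

\begin{theorem}\label{thm_no}
Suppose that $|D|\le s-1$ and
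\begin{equation*}
\sum_{d\in D}\frac1d<1-\frac{|D|}{s+1}.
\end{equation*}
Then $\imark([1,s],D)$ does not converge.
\end{theorem}

If $|D|=2$ the sum is at most $5/6$, so the theorem covers all pairs of divisors when $s\ge12$. It also covers every set of at most $s-1$ divisors larger than $s^2$. Hence the constant $B$ in Theorem \ref{thm_forcing} must be at least $s$.

\begin{proof}
Put $m=s+1$ and $k=|D|$. Say that a position is \emph{blocked by $d\in D$} if it equals $dp$ for a $P$-position $p>0$. Call a position a \emph{skip} if it is blocked and none of its subtraction followers is a $P$-position. Position $0$ is a $P$-position. Each $P$-position is followed by $s$ positions that are neither $P$-positions nor skips, then by a possibly empty run of skips, and then by the next $P$-position. (A run of skips is finite, since positions coprime to all elements of $D$ are not blocked.)

Let $\nu(x)$ be the number of skips that are at most $x$. The description above shows that every $P$-position $p$ satisfies $p\equiv\nu(p)\pmod m$, and that the $j$th skip is congruent to $j-1$ modulo $m$. In particular,
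\begin{equation}\label{eq_blocked}
n\equiv d\,\nu(n/d)\pmod m\qquad\text{whenever $n$ is blocked by $d$}.
\end{equation}

We first show that skips are rare. Let $\nu^*(x)=\sum_{d\in D}\nu(x/d)$, and assign to each skip one divisor that blocks it. Consider $m$ successive skips. They are distinct modulo $m$. So if two of them, $n<n'$, are assigned the same $d$, then $\nu(n/d)<\nu(n'/d)$ by (\ref{eq_blocked}). It follows that $\nu^*$ increases by at least $m-k$ between the first and the last of these $m$ skips. Hence $\nu^*(x)\ge(m-k)\lfloor\nu(x)/m\rfloor$. For $\theta=\limsup_{x\to\infty}\nu(x)/x$ this gives
\begin{equation*}
\Bigl(1-\frac km\Bigr)\theta\le\theta\sum_{d\in D}\frac1d,
\end{equation*}
so $\theta=0$.

Therefore $\nu^*(x)=o(x)$, and there are arbitrarily long intervals $I$ of positive integers on which $\nu^*$ is constant. On such an interval each of the functions $\nu(n/d)$ is constant. By (\ref{eq_blocked}), the blocked positions in $I$ lie in at most $k\le m-2$ residue classes modulo $m$.

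Choose a residue class that contains no blocked position of $I$. At the beginning of $I$, take the seed that is $0$ on this class and $1$ elsewhere. By induction, its guess sequence vanishes in $I$ exactly on the chosen class. There are at least two classes to choose from, and the corresponding guess sequences disagree within the last $m$ positions of $I$. Since $I$ is arbitrarily long, the game does not converge.
\end{proof}

\section{Concluding remarks}

The subtraction set enters the proofs of Theorems \ref{thm_interval} and \ref{thm_forcing} only through Lemmas \ref{lem_reset} and \ref{lem_contract}. These lemmas use only that the subtraction followers of $x$ lie in $[x-s,x-1]$. So the same sets force convergence (with seeds of length $s$) even if the allowed subtractions form an arbitrary subset of $[1,s]$ that varies from position to position.

Our constants are very large. The bound on $B$ comes from iterating an exponential function $J$ times, whereas Theorem \ref{thm_no} only gives $B\ge s$. In particular, our results do not decide the small games left open in \cite{NR}, such as $\imark(\{2,3\},\{2,3\})$. Is $[2,H]$ already $s$-forcing for some $H$ polynomial in $s$?

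The forcing sets constructed here contain long chains of divisors. One can also ask about sets with no multiplicative structure. For a fixed $S$ and a large enough fixed $k$, does $\imark(S,D)$ converge for most sets $D$ of $k$ large divisors?

\end{document}
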